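# When Is One Projection Better than Two in Extragradient Methods with Linesearches?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extragradient methods with a linesearch separate the current point $x\in C$ from the solutions by a halfspace $L$, and continue from either $P_CP_Lx$ or $P_{C\cap L}x$. The second point has been claimed to be the closer one to the solutions. In this paper we ask for which closed convex subsets $C$ of a Hilbert space it is always at least as close to every point of $C\cap L$. This holds when $C$ has dimension at most two or is defined by one convex quadratic inequality. For a cone of dimension at least three, it holds if and only if the projection onto the cone is isotone. For a polyhedric set of dimension at least three, it holds if and only if all tangent cones have isotone projections. For arbitrary $C$, the relative error of the second point is at most twice the power $3/4$ of the relative error of the first. This exponent is optimal, even over strongly monotone Lipschitz variational inequalities in $\mathbb R^3$.

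*2020 Mathematics Subject Classification.* 47J25, 65K15, 46C05, 52A20.

*Key words.* Equilibrium problem, extragradient method, metric projection, isotone projection cone, polyhedric set.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the projection onto $C$. Given a bifunction $f$ and a mapping $S:C\to C$, one looks for a fixed point $x^*$ of $S$ such that $f(x^*,y)\ge0$ for all $y\in C$.

Strodiot, Nguyen and Vuong [13] solve this problem by two shrinking projection algorithms. At an iterate $x_k\in C$ that is not an equilibrium, an Armijo linesearch provides a point $z_k$, a subgradient $g_k$ of $f(z_k,\cdot)$ at $x_k$, and the halfspace
$$H_k=\{\xi\in H\mid\langle g_k,x_k-\xi\rangle\ge f(z_k,x_k)\},$$
which contains every solution and excludes $x_k$. The two algorithms differ only in how they use this halfspace. The first computes $P_CP_{H_k}x_k$, as Iusem and Svaiter [9] do for variational inequalities. The second computes $P_{C\cap H_k}x_k$, as Solodov and Svaiter [12] do. After Proposition 3.8 of [13], it is asserted that the second point is closer to the solution set, because that set lies in $C\cap H_k\subset C$. The convergence theorems of [13] do not use this assertion, but it is the reason offered for preferring the second algorithm.

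Our purpose is to find out on which feasible sets the assertion is true. We call $(x,L)$ *admissible* if $L$ is a closed halfspace meeting $C$ and $x\in C\setminus L$. For such a pair we write
$$u=P_Lx,\qquad v=P_Cu,\qquad w=P_{C\cap L}x,$$
and we consider the following property of $C$:

**(P)** $\ \|w-x^*\|\le\|v-x^*\|$ for every admissible $(x,L)$ and every $x^*\in C\cap L$.

In a separable space, (P) is equivalent to the validity of the assertion, as a weak inequality, for all problems on $C$ covered by [13] (see Section 4).

Wang, Xiu and Wang [14] showed that the points of [9] and [12] correspond to a short and a long step on the same projection arc. This does not order their distances to a solution. Bauschke, Burachik, Herman and Kaya [1] compared successive projections with the projection onto an intersection, in particular for a line and a square. González-Sanz, Nutz and Riveros Valdevenito [4] characterized the polytopes on which projection arcs issued from the origin never leave a face. We know of no earlier counterexample to (P), nor of a criterion for it.

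The answer involves the *isotone projection cones* of Isac and Németh [7, 8]. These are the closed convex cones $K$ such that
$$P_K(p+x)-P_Kp\in K\quad\text{for all }p\in H,\ x\in K.$$
We call them *isotone* for short. We prove the following, where the dimension of a set is that of its affine hull and may be infinite.

- (P) holds in dimension at most two, and for every set defined by one continuous convex quadratic inequality.
- A closed convex cone of dimension at least three has (P) if and only if it is isotone.
- A polyhedric set of dimension at least three has (P) if and only if its tangent cones are isotone.
- For arbitrary $C$, the set $C\times\mathbb R\times\mathbb R_+$ has (P) if and only if $C$ is polyhedric with isotone tangent cones.
- For arbitrary $C$, one has $\|w-x^*\|\le2\|v-x^*\|^{3/4}\|x-x^*\|^{1/4}$, and $3/4$ is the best exponent valid for all $C$.

Thus the assertion is true on all ellipsoids, on boxes and on the unit simplex. It is false on the octahedron, on the Lorentz cone in $\mathbb R^3$ and on the positive cone of $H^1_0(0,1)$.

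Section 2 collects the tools. Section 3 proves the results above. Section 4 shows that the counterexamples occur in actual runs of the algorithms.

## 2. Preliminaries

We write $T_C(w)=\overline{\mathbb R_+(C-w)}$ and $N_C(w)$ for the tangent and normal cones. For a closed convex cone $K$ with polar $K^\circ$, we put $\nu_K=I-P_K$. By Moreau's decomposition, $\nu_K=P_{K^\circ}$ and $\nu_K(p)\perp P_Kp$.

Two standard facts will be used. Projections onto a monotone sequence of closed convex sets converge pointwise, in norm, to the projection onto the closure of their union or onto their nonempty intersection [2]. A Lipschitz curve in $H$ is differentiable almost everywhere and is the integral of its derivative.

The set $C$ is *polyhedric at* $(w,n)$, where $w\in C$ and $n\in N_C(w)$, if
$$T_C(w)\cap n^\perp=\overline{\mathbb R_+(C-w)\cap n^\perp}.$$
It is *polyhedric* if this holds at every such pair. Polyhedra are polyhedric, and any closed convex cone is polyhedric at the pairs $(0,n)$.

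**Lemma 2.1.** [3] *If $A,B\subset H$ are closed, convex and have a common point, then for every $x\in H$ the sequence $(P_AP_B)^kx$ converges weakly to a point of $A\cap B$.*

**Lemma 2.2.** [6, 10] *If $C$ is polyhedric at $(w,n)$, then for every $h\in H$,*
$$\lim_{s\downarrow0}\frac{P_C(w+n+sh)-w}{s}=P_{T_C(w)\cap n^\perp}h.$$

**Lemma 2.3.** *Let $K$ be a closed convex cone.*

1) [8], [5, Corollary 1] *If $K\subset\mathbb R^d$ has nonempty interior, then $K$ is isotone if and only if $K^\circ$ is generated by linearly independent vectors with pairwise nonpositive inner products.*

2) *If $K$ is isotone, then $\nu_K(p)-\nu_K(p+x)\in K^\circ$ for all $p\in H$ and $x\in K$.*

*Proof.* Part 2) is a case of Németh's duality theorem [11]; here is a direct argument. Put $n=\nu_K(p)$, $m=\nu_K(p+x)$ and $k=P_K(p+x)-P_Kp\in K$, so that $n-m=k-x$. For $y=P_K(k-x)$, isotonicity gives $k-y\in K$. Now $m\in K^\circ$ is orthogonal to $P_Kp+(k-y)+y$, a sum of three elements of $K$, hence to $y$. Therefore $\|y\|^2=\langle n-m,y\rangle\le0$, and $n-m\in K^\circ$. ∎

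Next we parametrize the admissible pairs.

**Lemma 2.4.** *Let $x\in C$, $p\in H$, $w=P_Cp\ne x$ and $g=x-p$. Put*
$$L=L(x,p)=\{\xi\mid\langle g,\xi-w\rangle\le0\}.$$
*Then $(x,L)$ is admissible, $P_{C\cap L}x=w$, and*
$$P_Lx=x-\theta g,\qquad\theta=\frac{\langle g,x-w\rangle}{\|g\|^2}\in(0,1].$$
*Every admissible pair with $C\cap\operatorname{int}L\neq\emptyset$ has this form.*

*Proof.* Let $n=p-w\in N_C(w)$. Then
$$\langle g,x-w\rangle=\|x-w\|^2-\langle n,x-w\rangle>0,\qquad \|g\|^2-\langle g,x-w\rangle=\|n\|^2-\langle n,x-w\rangle\ge0.$$
Also $x-w=n+g\in N_{C\cap L}(w)$. This proves the first part.

Conversely, if $C$ meets $\operatorname{int}L$, the sum rule for normal cones at $w=P_{C\cap L}x$ gives $x-w=n+g$ with $n\in N_C(w)$ and $g\in N_L(w)$. Here $g\ne0$ because $x\in C\setminus\{w\}$. Hence $L=L(x,w+n)$. ∎

If $L$ is enlarged by a parallel shift tending to zero, the corresponding points $v,w$ converge to the original ones. So, to prove an inequality such as (P), we may assume $x^*\in\operatorname{int}L$ and $L=L(x,p)$. With $n=p-w\in N_C(w)$ and $m=u-v\in N_C(v)$, we then have
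$$u-w=(1-\theta)g+n,\qquad v-w=(1-\theta)g+n-m.\tag{1}$$
The inequality in (P) is equivalent to
$$2\langle v-w,x^*-w\rangle\le\|v-w\|^2.\tag{2}$$
It holds if $v-w\in N_C(w)+\mathbb R_+g$, and in particular if $n-m\in N_C(w)$.

**Lemma 2.5.** *If $C$ has (P), then so do its tangent cones and its recession cone.*

*Proof.* Fix $c\in C$. The sets $C_k=k(C-c)$ increase to a dense subset of $T_C(c)$, and the sets $C_k=k^{-1}(C-c)$ decrease to the recession cone. In either case each $C_k$ has (P), and $P_{C_k}\to P_K$ pointwise, where $K$ is the limit cone.

Consider an admissible pair $(x,L(x,p))$ for $K$, and let $x^*\in K\cap\operatorname{int}L(x,p)$. For large $k$, Lemma 2.4 applies to $C_k$, $P_{C_k}x$ and $p$, and the resulting halfspace contains $P_{C_k}x^*$. The formulas of that lemma allow us to pass to the limit in (P). ∎

## 3. The comparison of the two projection steps

We begin with what remains of (P) on an arbitrary set.

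**Theorem 3.1.** *For every admissible pair and every $x^*\in C\cap L$,*
$$\|w-x^*\|\le\|v-x^*\|+\|v-x^*\|^{3/4}\operatorname{dist}(x,L)^{1/4}\le2\|v-x^*\|^{3/4}\|x-x^*\|^{1/4}.\tag{3}$$
*For each $a\in(0,1)$ there are a tetrahedron in $\mathbb R^3$, an admissible pair and a point $x^*\in C\cap L$ with*
$$1<\|x-x^*\|<4,\qquad\|v-x^*\|<3a^2,\qquad\|w-x^*\|>a^{3/2}.\tag{4}$$
*Hence $3/4$ cannot be replaced by a larger exponent, whatever the constant.*

*Proof.* Assume $L=L(x,p)$ and take $u$ as the origin. Then $L=\{\xi\mid\langle e,\xi\rangle\le0\}$ and $x=\sigma e$, with $\|e\|=1$ and $\sigma=\operatorname{dist}(x,L)$. Put $\delta=\|v-x^*\|$ and $\eta=\|w-x^*\|$.

Since $v=P_C0$, we have $\langle v,\xi-v\rangle\ge0$ for $\xi\in C$. The choice $\xi=x$ gives
$$\|v\|^2\le\sigma\langle e,v\rangle\le\sigma\langle e,v-x^*\rangle\le\sigma\delta.$$
By (1), $\langle w,x^*-w\rangle\ge0$. Therefore
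$$\eta^2\le\langle x^*,x^*-w\rangle=\langle x^*-v,x^*-w\rangle+\langle v,x^*-v\rangle-\langle v,w-v\rangle\le\delta\eta+\|v\|\delta.$$
So $\eta\le\delta+(\|v\|\delta)^{1/2}\le\delta+\delta^{3/4}\sigma^{1/4}$. Both $\delta$ and $\sigma$ are at most $\|x-x^*\|$, and (3) follows.

For (4), let $L=\{\xi\mid\xi_3\le0\}$ and let $C$ be the convex hull of
$$x=(0,0,1+a^2),\quad v=(a,0,a^2),\quad w=(a+a^3,a^{3/2},0),\quad x^*=(a+a^2+a^3,0,0).$$
Then $P_Lx=0$. The quantity $\langle v,\xi-v\rangle$ equals $0,0,a^3$ at $\xi=x,w,x^*$, so $P_C0=v$. Moreover $C\cap L=[w,x^*]$ and $\langle x-w,x^*-w\rangle=-a^5$, so $P_{C\cap L}x=w$. The bounds (4) can be read from the coordinates. ∎

Three dimensions are needed for such an example.

**Proposition 3.2.** *If $\dim C\le2$, then $C$ has (P).*

*Proof.* We show that $v-w\in N_C(w)+\mathbb R_+(x-p)$ whenever $u\in[x,p]$, $v=P_Cu$ and $w=P_Cp$. Vectors orthogonal to the affine hull of $C$ belong to $N_C(w)$, so we may replace $p$ and $u$ by their projections onto that hull. Take $w=0$, so that $p\in N_C(0)$, and assume $v\ne0$.

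If $x$ and $p$ are linearly dependent, then $0\in[x,p]$ and $v=u\in\mathbb R_+(x-p)$. Otherwise write $v=sp+tx$. From $\langle v,p\rangle\le0$ and $\langle v,u\rangle\ge\|v\|^2$ we get $\langle v,x\rangle>0$.

If $s\ge0$, then $\|v\|^2\le t\langle v,x\rangle$, so $t>0$. If $s<0$, the segment $[v,u]$ contains a point $cx\neq v$. This point projects to $v$, so it is not in $C$. Since also $\langle v,cx\rangle>0$, we have $c>1$. The sum of the coordinates in the basis $(p,x)$ is $1$ at $u$ and $c$ at $cx$, whence $s+t>1$.

In both cases $v=(s+t)p+t(x-p)$ with nonnegative coefficients. ∎

The next result has no restriction on the dimension or on the eccentricity.

**Theorem 3.3.** *Let $q(\xi)=\frac12\langle A\xi,\xi\rangle+\langle b,\xi\rangle+c$, where $A$ is bounded, self-adjoint and positive semidefinite. If $C=\{\xi\mid q(\xi)\le0\}$ is nonempty, then it has (P).*

*Proof.* If $q$ takes no negative value, then $C$ is affine and $n-m\in N_C(w)$. If $u\in C$, then $v=w=u$. We exclude these cases and proceed in three steps.

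*Step 1. Notation.* Take $u$ as the origin and put $e=g/\|g\|$. Then $x\in\mathbb Re$ and $w\perp e$. By (1),
$$m=-v,\qquad n=-w-\tau e\quad\text{with }\tau\ge0.$$
Both normals are nonzero. By Slater's condition, $q(v)=q(w)=0$, and after multiplying $q$ by a positive number we have
$$\nabla q(v)=m,\qquad\nabla q(w)=\rho n\quad\text{with }\rho>0.$$
Write $|\xi|_A^2=\langle A\xi,\xi\rangle$. For every $\xi\in H$, Taylor's formula gives
$$\langle m,v-\xi\rangle=\tfrac12|\xi-v|_A^2-q(\xi),\qquad\rho\langle n,w-\xi\rangle=\tfrac12|\xi-w|_A^2-q(\xi).\tag{5}$$
Put $d=v-w$, $\delta=\|d\|^2$, $a=\frac12|d|_A^2$ and $h=\langle e,d\rangle=\langle e,v\rangle$. By (5), $\langle m,d\rangle=-\rho\langle n,d\rangle=a$. It follows that
$$\langle w,d\rangle=-(a+\delta),\qquad\|w\|^2=\|v\|^2+2a+\delta,\qquad M:=\rho\tau h=(1+\rho)a+\rho\delta.\tag{6}$$

*Step 2. We have $\rho\le1$ and $(1+\rho)a\le(1-\rho)\delta$.*

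If $a=0$, then $Ad=0$ and $m=\rho n$. Since $\|m\|\le\|w\|\le\|n\|$, we get $\rho\le1$, as required.

Let $a>0$, so that $\delta>0$. It suffices to prove $M\le\delta$. Suppose that $M>\delta$. Then $h\ne0$ and $k:=M/h^2=\rho\tau/h>1$. Bessel's inequality for $d$ and the orthogonal vectors $e,w$ reads
$$h^2+\frac{(a+\delta)^2}{\|w\|^2}\le\delta.$$
Together with (6), this gives
$$M-h^2>\frac{(a+\delta)^2}{\|w\|^2},\qquad h^2\|w\|^2\le\delta\|v\|^2.\tag{7}$$
Consider the affine function $\ell(\xi)=\rho\langle n,w-\xi\rangle-k\langle m,v-\xi\rangle$. Its derivative along $e$ is $\rho\tau-kh=0$, so $\ell(x)=\ell(0)$. By (6) and (7),
$$\ell(0)=k\|v\|^2-\rho\|w\|^2\ge\Big(\frac M\delta-\rho\Big)\|w\|^2=\frac{(1+\rho)a\|w\|^2}{\delta}.$$
On the other hand, use (5), the inequality $q(x)\le0$, the triangle inequality for $|\cdot|_A$, and $(s+t)^2-ks^2\le\frac k{k-1}t^2$. We obtain
$$\ell(x)\le\tfrac12|x-w|_A^2-\tfrac k2|x-v|_A^2\le\frac{ka}{k-1}=\frac{Ma}{M-h^2}<\frac{Ma\|w\|^2}{(a+\delta)^2}\le\frac{(1+\rho)a\|w\|^2}{a+\delta}.$$
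Thus $\ell(x)<\ell(0)$, a contradiction.

*Step 3. Inequality (2) holds.* Since $m=\rho n+Ad$, we have $d=\tau e+(1-\rho)n-Ad$. Let $r=x^*-w$. Then $\langle e,r\rangle\le0$, and (5) gives $\rho\langle n,r\rangle\le-\frac12|r|_A^2$. Hence
$$\langle d,r\rangle\le-\frac{1-\rho}{2\rho}|r|_A^2+|d|_A|r|_A.$$
If $a=0$, the right side is nonpositive. Otherwise $\rho<1$, and the right side is at most
$$\frac{\rho a}{1-\rho}\le\frac{\rho\delta}{1+\rho}\le\frac\delta2.\qquad∎$$

For cones the situation is rigid. The next theorem needs no assumption on the interior, on pointedness or on separability. Its Steps 2 and 3 establish, for exposed faces, the property that Isac and Németh [7] call correctness.

**Theorem 3.4.** *Let $K\subset H$ be a closed convex cone with $\dim K\ge3$. Then $K$ has (P) if and only if it is isotone.*

*Proof.* Write $\nu=\nu_K$. Suppose that $K$ is isotone. Since $u=\theta p+(1-\theta)x$, Lemma 2.3 gives $\theta n-m\in K^\circ$. So $m$ and $n-m$ belong to $K^\circ$, and their sum is orthogonal to $w$. Each is therefore orthogonal to $w$. Thus $n-m\in N_K(w)$, and (P) holds.

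Suppose now that $K$ has (P). For $n\in K^\circ$ let $\Phi(n)=K\cap n^\perp$. Let $R_n$ and $Q_n$ be the orthogonal projections onto $n^\perp$ and onto the closed span of $\Phi(n)$. Let $M_n$ be the closed span of $K^\circ\cap\Phi(n)^\perp$. In Steps 1–3 we assume $n\neq0$ and $\Phi(n)\neq\{0\}$.

*Step 1. If $x\in K$ and $\langle x,y_0\rangle>0$ for some $y_0\in\Phi(n)$, then $\nu(R_nx)\perp\Phi(n)$.*

Let $w$ be the positive multiple of $y_0$ with $x-w\perp w$. If $x=w$, then $\nu(R_nx)=0$. Otherwise apply Lemma 2.4 with $p=w+tn$, $t>0$, and denote the resulting points by $u_t,v_t$.

Here $g=x-w-tn$ is orthogonal to $w$, so $K\cap L$ contains $\mathbb R_+w$. Taking $x^*=sw$ in (2) and letting $s\to\infty$ gives $\langle v_t-w,w\rangle\le0$. As $u_t-w\perp w$, this says $\langle\nu(u_t),w\rangle\ge0$. Hence $\nu(u_t)\perp w$.

The point $u_t$ is the projection of $x$ onto $g^\perp$, and it tends to $R_nx$ as $t\to\infty$. So $\nu(R_nx)\perp y_0$. For any $y\in\Phi(n)$, the same argument applies to $y_0+\varepsilon y$ with $\varepsilon>0$ small, which proves the claim.

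*Step 2. We have $x-Q_nx\in M_n$ for all $x\in K$. If $\Phi(n)$ is not a ray, then $Q_nK\subset\Phi(n)$.*

First let $x$ be as in Step 1, and put $x_k=(P_KR_n)^kx$. By induction, Step 1 shows that $x-x_k\in M_n$ and $\langle x_k,y_0\rangle=\langle x,y_0\rangle$. By Lemma 2.1, $x_k$ converges weakly to some $\bar x\in\Phi(n)$, and $x-\bar x\in M_n$. Since $M_n\perp\Phi(n)$, we conclude that
$$x_k\rightharpoonup Q_nx\in\Phi(n),\qquad x-Q_nx\in M_n.\tag{8}$$
Any $x\in K$ satisfies the hypothesis of Step 1 after adding a suitable element of $\Phi(n)$. This does not change $x-Q_nx$, so the first claim follows.

If $x$ does not satisfy that hypothesis, then $Q_nx\in\Phi(n)^\circ$. So the convex set $Q_nK$ lies in $\Phi(n)\cup\Phi(n)^\circ$. Suppose that it contains a nonzero $y\in\Phi(n)^\circ$. If $\Phi(n)$ is not a ray, we can choose $y'\in\Phi(n)\setminus\mathbb R_+(-y)$. The segment $[y,y']$ avoids $0$, meets both $\Phi(n)$ and $\Phi(n)^\circ$, and is covered by them. These closed sets intersect only at $0$, which contradicts connectedness.

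*Step 3. The inclusion $Q_nK\subset\Phi(n)$ also holds when $\Phi(n)=\mathbb R_+e$, $\|e\|=1$.*

Otherwise the closed convex set $\{x\in K\mid\langle x,e\rangle=-1\}$ is nonempty. Let $a$ be its element of least norm, and put $b=a+e$. Then $b\in K$ and $b\perp e$. Also $b\ne0$, since $-e\notin K$. We first note that
$$m\in K^\circ,\quad m\perp e,\quad\Phi(m)\neq\mathbb R_+e\quad\Longrightarrow\quad m\perp b.\tag{9}$$
Indeed, for $m\neq0$, Step 2 gives $Q_ma\in\Phi(m)$. Since $\langle Q_ma,e\rangle=-1$ and $\|Q_ma\|\le\|a\|$, we get $a=Q_ma\perp m$.

Now let $n'\in K^\circ$ be any unit vector with $\Phi(n')=\mathbb R_+e$, and let $y\in K$ satisfy $\langle y,e\rangle>0$. Put $y^+=P_KR_{n'}y$ and $m=\nu(R_{n'}y)$. By Step 1, $m\perp e$. There are two cases.

- If $y^+\notin\mathbb Re$, then (9) gives $m\perp b$, because $y^+\in\Phi(m)$.
- If $y^+\in\mathbb Re$, the decomposition $y=\langle y,n'\rangle n'+y^++m$ is orthogonal. Then $\|m\|^2=\langle m,y\rangle\le0$, so $m=0$ and $y\in\operatorname{span}\{e,n'\}$.

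In both cases
$$\langle y^+,b\rangle=\langle y,b\rangle-\langle y,n'\rangle\langle b,n'\rangle.\tag{10}$$

Take $n'=n/\|n\|$, for which $\langle b,n'\rangle<0$. By (10), the numbers $\langle(P_KR_n)^ky,b\rangle$ are nonincreasing, and the first decrease is strict if $y\notin\mathbb Re$. By (8) they tend to $0$. Hence $\langle y,b\rangle>0$ when $y\notin\mathbb Re$. Adding a multiple of $e$ extends this to all $y\in K\setminus\mathbb Re$. Therefore $-b\in K^\circ$ and $\Phi(-b)=\mathbb R_+e$.

We may thus take $n'=-b/\|b\|$. Then (10) gives $y^+\perp b$, so $y^+\in\mathbb Re$, and $y\in\operatorname{span}\{e,b\}$. Adding multiples of $e$ again, we find $K\subset\operatorname{span}\{e,b\}$. This contradicts $\dim K\ge3$.

*Step 4. $K$ is isotone.*

Fix $p\in H$ and $x\in K$, and put $w_t=P_K(p+tx)$ and $n_t=\nu(p+tx)$. It suffices to show that $\dot w_t\in K$ wherever the derivative exists. This is clear if $w_t=0$.

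Otherwise put $n=n_t$ and $\bar x=Q_nx$. Steps 2 and 3 give $\bar x\in\Phi(n)$ and $x-\bar x\in M_n$. The same is true when $n=0$, since then $\bar x=x$.

For $m\in K^\circ\cap\Phi(n)^\perp$ and $y\in\Phi(n)$, the functions $s\mapsto\langle m,w_s\rangle$ and $s\mapsto\langle y,n_s\rangle$ are nonpositive and vanish at $t$. Hence $\dot w_t\perp M_n$ and $\dot n_t\perp\Phi(n)$. Moreover $\dot w_t+\dot n_t=x$, and $\langle\dot w_t,\dot n_t\rangle\ge0$ by monotonicity of the normal cone. Therefore
$$\|\dot w_t-\bar x\|^2=\langle\dot w_t-\bar x,\,x-\bar x-\dot n_t\rangle=-\langle\dot w_t,\dot n_t\rangle\le0,$$
and $\dot w_t=\bar x\in K$. ∎

Combining this theorem with Lemma 2.5 gives a necessary condition for any set.

**Corollary 3.5.** *Suppose that $C$ has (P) and $\dim C\ge3$. Then all tangent cones of $C$ are isotone. Its recession cone is isotone or has dimension at most two.*

After one free variable and one nonnegative variable are adjoined, the sets with (P) can be described completely.

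**Theorem 3.6.** *For a nonempty closed convex set $C\subset H$, the following are equivalent.*

1) *$C$ is polyhedric and all its tangent cones are isotone.*

2) *For all $x\in C$, $p\in H$ and $u\in[x,p]$, the vectors $n=p-P_Cp$ and $m=u-P_Cu$ satisfy $m\in N_C(P_Cp)$ and $n-m\in N_C(P_Cp)$.*

3) *$C\times\mathbb R\times\mathbb R_+$ has (P).*

*These conditions are preserved by finite products, and they imply (P) for $C$.*

*Proof.* Condition 2) is preserved by finite products, implies (P), and holds for $\mathbb R$ and $\mathbb R_+$. In particular, 2) implies 3). For $x\in C$ and $p\in H$, put
$$p_t=p+t(x-p),\qquad w_t=P_Cp_t,\qquad n_t=p_t-w_t.$$

*Step 1. Condition 2) holds if, for all $x$ and $p$,*
$$-\dot n_t\in N_C(w_t)\quad\text{for almost every }t\in(0,1).\tag{11}$$

The function $\psi(t)=\langle n_t,w_t-w_0\rangle$ is nonnegative and $\psi(0)=0$. Since $s\mapsto\langle n_t,w_s\rangle$ is maximal at $t$, we have $\langle n_t,\dot w_t\rangle=0$. By (11), $\dot\psi(t)=\langle\dot n_t,w_t-w_0\rangle\le0$ almost everywhere. So $\psi\equiv0$.

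Consequently $n_t$, and almost everywhere $-\dot n_t$, are normal to $C$ at $w_t$ and orthogonal to $w_t-w_0$. They are therefore normal at $w_0$. Integration gives $n_0-n_t\in N_C(w_0)$.

*Step 2. Condition 1) implies (11).*

At a point of differentiability, put $T=T_C(w_t)$ and $h=x-w_t-n_t=(1-t)(x-p)$. Lemma 2.2, applied to $C$ at $(w_t,n_t)$ and to $T$ at $(0,n_t)$, gives
$$(1-t)\dot n_t=h-P_{T\cap n_t^\perp}h=\lim_{s\downarrow0}\frac{\nu_T(n_t+sh)-n_t}{s}.$$
Now $n_t+sh=(1-s)n_t+s(x-w_t)$ with $x-w_t\in T$. By Lemma 2.3, $(1-s)n_t-\nu_T(n_t+sh)\in T^\circ$. Adding $sn_t$, dividing by $s$ and letting $s\downarrow0$ yields (11).

*Step 3. Condition 3) implies (11).*

Fix $y\in C$, $\theta\in(0,1)$ and $\varepsilon>0$. Put $g=x-p$, $u=x-\theta g$, $v=P_Cu$, $w=P_Cp$, and let $n,m$ be as in 2). Apply Lemma 2.4 in the product, with
$$\tilde x=(x,\varepsilon,\theta R),\qquad\tilde p=(p,0,-(1-\theta)R),\qquad R>0.$$
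Then $\tilde w=(w,0,0)$ and $\tilde g=(g,\varepsilon,R)$. As $R\to\infty$, the step is $\tilde\theta=\theta+O(R^{-2})$, so $\tilde v\to(v,(1-\theta)\varepsilon,0)$.

The point $(y,-\langle g,y-w\rangle/\varepsilon,0)$ lies in the product and in the halfspace. Insert it in (2), let $R\to\infty$, and then let $\varepsilon\to0$. Since $v-w-(1-\theta)g=n-m$, we get
$$2\langle n-m,y-w\rangle\le\|v-w\|^2.$$
With $p_t$ and $p_{t+s}$ in place of $p$ and $u$, this reads $\langle n_t-n_{t+s},y-w_t\rangle\le O(s^2)$. Dividing by $s$ and letting $s\downarrow0$ gives (11).

*Step 4. Condition 2) implies 1).*

The set $C\times\mathbb R^3$ satisfies 2), hence (P). By Corollary 3.5, the cones $T_C(w)\times\mathbb R^3$ are isotone, and so are the cones $T=T_C(w)$.

Let $n\in N_C(w)$, $x\in C$ and $s>0$. Apply 2) with $p=w+Rn$ and $u=x+(s/R)(p-x)$, and let $R\to\infty$. For $v_s=P_C(x+sn)$, we find that $x+sn-v_s$ is normal to $C$ at $w$ as well as at $v_s$. It is therefore orthogonal to $v_s-w$, and Moreau's decomposition gives
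$$v_s-w=P_T(x-w+sn)=s\,P_T\big(n+(x-w)/s\big).$$
By Lemma 2.2, the right side tends to $P_{T\cap n^\perp}(x-w)$ as $s\to\infty$. This limit belongs to $C-w$. So $P_{T\cap n^\perp}$ maps $\mathbb R_+(C-w)$ into $\mathbb R_+(C-w)\cap n^\perp$. By continuity, the latter set is dense in $T\cap n^\perp$. ∎

**Corollary 3.7.** *A polyhedric set of dimension at least three has (P) if and only if its tangent cones are isotone. A polyhedron in $\mathbb R^d$ of dimension at least three has (P) if and only if $\langle a_i,a_j\rangle\le0$ for the outer normals $a_i,a_j$ of any two distinct facets that meet. The normals are taken within the affine hull.*

*Proof.* The first statement follows from Corollary 3.5 and Theorem 3.6. For the second, work in the affine hull. The extreme rays of $N_C(w)$ are spanned by the normals of the facets containing $w$. These normals lie in an open halfspace, so they are linearly independent whenever their pairwise inner products are nonpositive. Lemma 2.3 concludes the proof. ∎

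**Remark 3.8.** Property (P) holds for finite products of boxes, unit simplices and positive cones of $L^2$ spaces. It fails for each of the following sets.

- The $\ell^1$ ball of $\mathbb R^d$, $d\ge3$. The adjacent normals $(\pm1,1,\dots,1)$ have inner product $d-2>0$.
- The Lorentz and positive semidefinite cones of finite dimension at least three. They are not polyhedral, so Lemma 2.3 applies.
- The set $\{\xi\in\mathbb R^3\mid\xi_3\ge(1+\xi_1^2+\xi_2^2)^{1/2}\}$, whose recession cone is the Lorentz cone. So Theorem 3.3 does not extend to hyperboloids.
- The positive cone of $H^1_0(0,1)$. A pointed isotone cone satisfies $P_K(-x)=0$ for $x\in K$, whereas two nonnegative functions can have $\int x'y'<0$.
- The product of a disc and a halfplane, because a disc is not polyhedric. Both factors have (P).

## 4. The particular case of variational inequalities

Let $f(x,y)=\langle F(x),y-x\rangle$ and $S=I$. Started at $x\in C$, with parameters $\lambda\in(0,1]$, $\alpha\in(0,2)$ and $\gamma\in(0,1)$, both algorithms of [13] compute $y=P_C(x-\lambda F(x))$. They then select the first point $z=x+\gamma^j(y-x)$, $j=0,1,\dots$, such that
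$$\langle F(z),x-y\rangle\ge\frac\alpha{2\lambda}\|x-y\|^2,\tag{12}$$
and they set $H_1=\{\xi\mid\langle F(z),\xi-z\rangle\le0\}$. This special case already produces all the halfspaces we need.

**Theorem 4.1.** *Let $H$ be separable, let $(x,L)$ be admissible, and let $x^*\in C\cap\operatorname{int}L$. For any such parameters there is a strictly monotone Lipschitz mapping $F:H\to H$, sending weakly convergent sequences to strongly convergent ones, such that $x^*$ is the unique solution and $H_1=L$. If $\dim H<\infty$, then $F$ is strongly monotone.*

*Proof.* Let $z$ be the point where $[x^*,x]$ crosses $\partial L$. Put
$$s_1=\|z-x^*\|,\qquad s_2=\|x-x^*\|,\qquad e=\frac{x-x^*}{s_2},\qquad\mu=\frac{s_2-s_1}\lambda.$$
Let $g$ be the outer normal of $L$, scaled so that $\langle g,e\rangle=\alpha\mu/2$, and let $V=\operatorname{span}\{e,g\}$. Let $\varphi:\mathbb R\to V$ be continuous and affine on each side of $s_1$, with
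$$\varphi(0)=0,\qquad\varphi(s_1)=g,\qquad\varphi(s_2)=\mu e.$$
Since $0<\alpha<2$, there are $c_1,c_2>0$ with $\langle\varphi',e\rangle\ge c_1$ and $\|\varphi'\|\le c_2$.

Let $\Pi$ be the orthogonal projection onto $V\cap e^\perp$. By separability, there is a compact positive self-adjoint operator $B$ with kernel $V$. Define
$$F(\xi)=\varphi(\langle\xi-x^*,e\rangle)+(R\Pi+B)(\xi-x^*),\qquad R>\frac{c_2^2}{4c_1}.$$
For $h\in H$ and $s=\langle h,e\rangle$,
$$\langle F(\xi+h)-F(\xi),h\rangle\ge c_1s^2-c_2|s|\,\|\Pi h\|+R\|\Pi h\|^2+\langle Bh,h\rangle.$$
This gives the monotonicity claims. The continuity claims hold because $V$ is finite-dimensional and $B$ is compact. Since $F(x^*)=0$, the point $x^*$ is the unique solution.

Finally, $F(x)=\mu e$ gives $y=z$. As $F(z)=g$, (12) holds with equality for $j=0$. Hence $H_1=L$. ∎

A strict violation of (P) persists when $L$ is slightly enlarged, and so does (4). Therefore, whenever (P) fails in a separable space, some problem satisfying the assumptions of [13] has a unique solution to which the first algorithm's point is strictly closer at the first iteration. Likewise, the exponent in Theorem 3.1 is optimal over strongly monotone Lipschitz variational inequalities in $\mathbb R^3$, with the set and the constants of $F$ allowed to vary.

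## 5. Conclusion

Whether projecting onto $C\cap L$ gives the better point depends on the geometry of $C$. We have characterized the cones and the polyhedric sets for which it always does, proved that it does for one convex quadratic constraint, and found the sharp exponent of the loss in general. These results compare one step from the same point with the same halfspace; they do not rank the total iteration counts of the two algorithms. For sets that are neither cones nor polyhedric, we have necessary conditions and a characterization after multiplication by a halfplane, but no characterization of (P) itself.

## References

1. H. H. Bauschke, R. S. Burachik, D. B. Herman and C. Y. Kaya, On Dykstra's algorithm: finite convergence, stalling, and the method of alternating projections, arXiv:2001.06747.
2. H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.
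3. L. M. Bregman, The method of successive projection for finding a common point of convex sets, *Soviet Math. Dokl.* **6** (1965), 688–692.
4. A. González-Sanz, M. Nutz and A. Riveros Valdevenito, Monotonicity in quadratically regularized linear programs, arXiv:2408.07871.
5. A. Guyader, N. Jégou, A. B. Németh and S. Z. Németh, A geometrical approach to iterative isotone regression, arXiv:1211.3930.
6. A. Haraux, How to differentiate the projection on a convex set in Hilbert space. Some applications to variational inequalities, *J. Math. Soc. Japan* **29** (1977), 615–631.
7. G. Isac and A. B. Németh, Every generating isotone projection cone is latticial and correct, *J. Math. Anal. Appl.* **147** (1990), 53–62.
8. G. Isac and A. B. Németh, Isotone projection cones in Euclidean spaces, *Ann. Sci. Math. Québec* **16** (1992), 35–52.
9. A. N. Iusem and B. F. Svaiter, A variant of Korpelevich's method for variational inequalities with a new search strategy, *Optimization* **42** (1997), 309–321.
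10. F. Mignot, Contrôle dans les inéquations variationnelles elliptiques, *J. Funct. Anal.* **22** (1976), 130–185.
11. S. Z. Németh, A duality between the metric projection onto a convex cone and the metric projection onto its dual in Hilbert spaces, arXiv:1212.5438.
12. M. V. Solodov and B. F. Svaiter, A new projection method for variational inequality problems, *SIAM J. Control Optim.* **37** (1999), 765–776.
13. J. J. Strodiot, V. H. Nguyen and P. T. Vuong, Strong convergence of two hybrid extragradient methods for solving equilibrium and fixed point problems, *Vietnam J. Math.* **40** (2012), 371–389.
14. Y. J. Wang, N. H. Xiu and C. Y. Wang, Unified framework of extragradient-type methods for pseudomonotone variational inequalities, *J. Optim. Theory Appl.* **111** (2001), 641–656.
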